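# Bounds on the Number of Deterministic Knapsack Problems Needed for Multi-Robot Chance-Constrained Generalized Assignment

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Yang and Chakraborty solve the chance-constrained generalized assignment problem (CC-GAP) by letting each robot solve a sequence of deterministic, risk-averse knapsack problems. They leave the length of this sequence open. We bound it for $n$ tasks with independent Gaussian resource consumption. Suppose first that a robot lists its knapsack constraints before it sees the payoffs, and that no listed constraint admits an infeasible set. For fixed $\epsilon\in(0,1)$, we prove that the shortest risk-averse list that loses at most a factor $1+\epsilon$ has worst-case size $n^{\frac23\lceil1/\epsilon\rceil}$, up to a polylogarithmic factor. With an exact knapsack solver, the same size is necessary and sufficient for their sequential algorithm to have team ratio $2+\epsilon$. If the weights in the list may be arbitrary, the size is still $n^{\Theta(1/\epsilon)}$, and a lossless list has size $2^{\Omega(n)}$. We then consider adaptive searches that see the payoffs only through the solver and output a subset of one of its answers. For every $\alpha>1$, such a search needs $2^{\Omega(n)}$ calls to preserve the ratio of a worst-case $\alpha$-approximate solver. This applies to their algorithm.**

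## I. Introduction

A robot with a limited battery must commit to its tasks before it knows how much energy they will use. CC-GAP asks for the assignment of maximum payoff in which every robot stays within its budget with a prescribed probability. Yang and Chakraborty [1] treat the robots one at a time. Each robot solves a chance-constrained knapsack problem (CC-KNAP) by calling a deterministic solver on risk-averse knapsack problems (RA-KNAP), in which the weight of a task is its mean plus a multiple of its variance. An $\alpha$-approximate solver gives ratio $\alpha$ for one robot and $1+\alpha$ for the team.

The cost of this method is the number of solver calls. In the simulations of [1] no robot makes more than 30 calls, but no bound is proved. There is also a natural way to try to avoid the search. The payoffs of a robot depend on the robots before it, whereas its consumption data do not. It could therefore prepare its knapsack constraints in advance and solve them in parallel when the payoffs arrive. We ask: *how many deterministic knapsack problems must a robot solve to come within a given factor of its chance-constrained optimum?*

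**Contributions:** For fixed $\epsilon\in(0,1)$ and $k=\lceil1/\epsilon\rceil$, we construct a payoff-independent list of $O(n^{2k/3})$ risk-averse constraints that loses at most $1+\epsilon$ and never violates the chance constraint (Theorem 1). We prove that this size is optimal up to a polylogarithmic factor, and that arbitrary weights improve the exponent by at most a constant factor (Theorem 2). The bounds carry over to the sequential team algorithm (Corollaries 1 and 2).

For adaptive searches of the kind used in [1], preserving the ratio of a worst-case $\alpha$-approximate solver takes exponentially many calls whenever $\alpha>1$ (Theorem 3). If the solver also enforces a private side constraint, adaptivity does not improve the exponent $2k/3$, even when the solver is exact (Theorem 4).

These bounds need no complexity assumption. They limit reductions to deterministic knapsack problems, and are not inapproximability results for CC-GAP.

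## II. Related Work

The sequential algorithm is due to Cohen, Katzir and Raz [2]. The RA-KNAP search comes from [3], where the solver is exact, and [1] extends its analysis to approximate solvers. Other methods give better team ratios: the scheme of Goyal and Ravi [4] combined with the rounding of Fleischer et al. [5] gives $e/(e-1)+\epsilon$.

Short payoff-independent lists exist in other models. Under budgeted uncertainty, the argument of Bertsimas and Sim [6] expresses the feasible sets exactly as a union of at most $n+1$ knapsack families (see also [7]). Theorem 2 rules out such a result for Gaussian consumption. Nikolova [8] uses a geometric grid of slopes to approximate mean-risk objectives. We also use such a grid, but it does not suffice when the constraint must hold exactly.

The known algorithms for CC-KNAP use the payoffs directly [4], [9], relax the constraint [10], or are heuristics [11]. Carstensen [12] shows that parametric knapsack problems can have superpolynomially many breakpoints, which concerns exact optimization with given payoffs. We know of no earlier bounds on the size of approximate lists for CC-KNAP.

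Our upper bound uses a theorem of Eisenbrand et al. [13] on points in convex position in a Minkowski sum. We apply it to $k$ summands as Koiran et al. [14] do. Bílka et al. [15] show that it is tight for two summands. The digit construction in Lemma 4(b) is essentially that of [14] and gives exponent $k/3$. To match our upper bound we use partial fractions instead. The exchange argument for arbitrary weights is classical in threshold logic [16]. Lemma 2 is a simple case of an observation of Goemans reported in [17].

## III. Problem Formulation

### A. Chance-constrained generalized assignment problem

Robot $r_i$ has capacity $W_i>0$. Task $j\in\{1,\dots,n\}$ gives it payoff $a_{ij}\ge0$ and consumes an independent Gaussian amount with mean $\mu_{ij}\geq0$ and variance $\sigma_{ij}^2>0$. At confidence $p>1/2$, the robot may perform a set $S$ if

$$\sum_{j\in S}\mu_{ij}+C\sqrt{\sum_{j\in S}\sigma_{ij}^2}\le W_i,\qquad C=\Phi^{-1}(p). \tag{1}$$

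We use only $C>0$, so the results also hold for the distribution-free constant $\sqrt{p/(1-p)}$. CC-GAP asks for disjoint sets satisfying (1) with maximum total payoff.

In the *sequential algorithm*, each robot in turn solves CC-KNAP with its current payoffs, ignoring tasks whose payoff is negative. It takes the chosen tasks away from earlier robots. For each chosen task, it subtracts its own current payoff from the payoffs of later robots.

*Fact 1* ([2]; [1, Lemmas 3 and 4]): If every CC-KNAP is solved within a factor $r$, the sequential algorithm returns a feasible assignment within a factor $1+r$ of the optimum.

### B. Lists of deterministic knapsack problems

Fix one robot and rescale by $\mu_j=\mu_{ij}/W_i$ and $v_j=C^2\sigma_{ij}^2/W_i^2$. We write $\mu(S)$, $v(S)$ and $a(S)$ for sums over $S$, and put $P(S)=(\mu(S),v(S))$. A set is *feasible* if

$$\mu(S)+\sqrt{v(S)}\le1. \tag{2}$$

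A *knapsack constraint* has weights $w_j\ge0$ and capacity $W'\ge0$. It *admits* $S$ if $w(S)\le W'$. It is *risk-averse* if $w_j=\mu_j+\lambda v_j$ for some $\lambda\ge0$. It is *safe* if every set it admits is feasible.

*Definition 1:* A *list* is a family of safe constraints chosen from $\mu$ and $v$ alone. It has *loss* at most $r$ if, for every payoff vector $a\ge0$, the best feasible payoff is at most $r$ times the best payoff admitted by a member.

Let $L(n,\epsilon)$ be the size of a smallest list with loss at most $1+\epsilon$, maximized over instances with $n$ tasks. Define $L_{\rm RA}(n,\epsilon)$ in the same way for lists of risk-averse constraints. Clearly $L\le L_{\rm RA}$.

*Geometric Interpretation of (2):* For $s>0$ and a nonnegative point $P=(\mu,v)$, define the *load* $\ell_s(P)=\mu+v/(2s)$. The tangents of the parabola bounding (2) are the risk-averse constraints

$$K_s:\quad \ell_s(P)\le1-s/2. \tag{3}$$

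We have $\sqrt v\le v/(2s)+s/2$, with equality at $s=\sqrt v$. Hence every $K_s$ is safe, and a nonempty feasible set $S$ is admitted by $K_s$ for $s=\sqrt{v(S)}$. The tangents that admit $P$ form the interval

$$I(P)=\{s>0:\ s^2-2(1-\mu)s+v\le0\}.$$

If this interval is nonempty, it contains its right endpoint.

For a finite planar set $\mathcal P$, let $\operatorname{ci}(\mathcal P)$ be the largest size of a subset in which no point is a convex combination of the others.

*Fact 2* ([13]): For finite planar sets $A$ and $B$,
$$\operatorname{ci}(A+B)=O(|A|^{2/3}|B|^{2/3}+|A|+|B|).$$

*Lemma 1:* For a finite set $\mathcal P$ of nonnegative points, some set of at most $\operatorname{ci}(\mathcal P)$ numbers meets every nonempty interval $I(P)$ with $P\in\mathcal P$.

*Proof:* Among the nonempty intervals not yet met, repeatedly choose one with the smallest right endpoint, and select that endpoint. This yields points $P_1,\dots,P_m$ with disjoint intervals and numbers $s_i\in I(P_i)$ that meet all the nonempty intervals. The half-plane $K_{s_i}$ contains $P_i$ and no other $P_j$. Thus $m\le\operatorname{ci}(\mathcal P)$. ∎

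## IV. Solution Approach

Lemma 1 and Fact 2 handle feasible sets with at most $k$ tasks. For a larger set, we drop a part of small payoff. The slack this creates lets us replace all but $k-1$ of the remaining tasks by one *virtual task*, drawn from only $O(kn)$ possibilities.

### A. Algorithm for CC-KNAP

*Lemma 2:* Let $0\le c_1\le\dots\le c_n$ have prefix sums $p_i$. Every positive subset sum $x$ lies in $(p_i/2,p_i]$ for some $i$.

*Proof:* Take the least $i$ with $p_i\ge x$. Then $x>p_{i-1}$, so the subset contains an index at least $i$, and $x\ge c_i$. Adding the two inequalities gives $2x>p_i$. ∎

---
**Algorithm 1** List for one robot

**Input:** $\mu$, $v$ and an integer $k\ge2$.

1. Set $\theta=1+1/(8k+8)$.
2. Compute the positive prefix sums of the increasingly sorted means, those of the increasingly sorted variances, and the square roots of the latter.
3. Let $G$ be the set of integer powers of $\theta$ within a factor 8 of one of these numbers.
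4. Let $\mathcal Z=\{(z,0),(0,z):z\in G\}$ be the virtual tasks.
5. Let $\mathcal P=\{P(H):|H|\le k\}\cup\{P(H)+Z:|H|\le k-1,\ Z\in\mathcal Z\}$.
6. Apply Lemma 1 to $\mathcal P$ and obtain a set $\Sigma$.
7. **return** the constraints $K_s$ with $s\in\Sigma\cup G$ and $s\le2$.
---

We have $|G|=O(kn)$. By Lemma 2, $G$ contains every power of $\theta$ within a factor 4 of a positive number of the form $\mu(S)$, $v(S)$ or $\sqrt{v(S)}$.

Call a set *covered* if a returned constraint admits it. By line 6, every feasible set with at most $k$ tasks is covered. Put $\gamma=1/(2k+2)$, so that $\theta^3\le1+\gamma\le2$.

*Lemma 3:* Let $S$ be nonempty and feasible. Put $s_0=\sqrt{v(S)}$ and $\ell(\cdot)=\ell_{s_0}(P(\cdot))$. Suppose that $S$ is the disjoint union of $H$, $R$ and $D$, where $|H|\le k-1$ and $\ell(D)\ge\gamma\ell(R)$. Then $H\cup R$ is covered.

*Proof:* We may assume that $R$ is nonempty. We first find $Z\in\mathcal Z$ with

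$$\theta^2\ell(R)\le\ell_{s_0}(Z)\le\theta^3\ell(R). \tag{4}$$

If $\mu(R)\ge\ell(R)/2$, choose a power $z$ of $\theta$ such that $Z=(z,0)$ satisfies (4). Then $\mu(R)\le z\le4\mu(R)$, so $z\in G$. Otherwise $v(R)/(2s_0)>\ell(R)/2$, and we choose a power $z$ such that $Z=(0,z)$ satisfies (4). Then $v(R)\le z\le4v(R)$, so again $z\in G$.

By (4),
$$\ell_{s_0}(P(H)+Z)\le\ell(H)+(1+\gamma)\ell(R)\le\ell(S)\le1-s_0/2 .$$
Hence the interval $J=I(P(H)+Z)$ contains $s_0$. By line 6 it also contains some $s_1\in\Sigma$.

If $s_1\in[s_0/\theta,\theta s_0]$, put $s=s_1$. Otherwise $J$ contains $[s_0/\theta,s_0]$ or $[s_0,\theta s_0]$. That subinterval contains a power of $\theta$, which lies in $G$, and we take it as $s$. In both cases $s\in J\cap(\Sigma\cup G)$, and $s$ is within a factor $\theta$ of $s_0$. Therefore

$$\ell_s(P(R))\le\theta\,\ell(R)\le\ell_{s_0}(Z)/\theta\le\ell_s(Z).$$

Since $K_s$ admits $P(H)+Z$, it admits $H\cup R$. This also forces $s\le2$. ∎

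**Theorem 1:** The list of Algorithm 1 has loss at most $1+1/k$. Its loss is 1 if no feasible set has more than $k$ tasks. Its size is $O(n^{2k/3})$ for fixed $k\geq2$, and $(n/k)^{O(k)}$ uniformly for $2\le k\le n/3$.

*Proof:* The set $\mathcal P$ lies in the $k$-fold sum of a set of $O(kn)$ points, namely the tasks, the virtual tasks and the origin. Split the summands into groups of $\lfloor k/2\rfloor$ and $\lceil k/2\rceil$. Since $\lceil k/2\rceil\le2k/3$, Fact 2 gives $|\Sigma|=O(n^{2k/3})$ for fixed $k$. The uniform bound follows from $|\Sigma|\le|\mathcal P|=O(kn)(en/k)^k$.

Feasible sets with at most $k$ tasks are covered. Now let $S$ be feasible with $m>k$ tasks. We partition it into $D_1,\dots,D_{k+1}$ so that every $S\setminus D_j$ is covered. Removing the part of least payoff then keeps at least $\frac k{k+1}a(S)$, which proves the theorem.

With $\ell$ as in Lemma 3, number the tasks of $S$ so that $\ell(1)\ge\dots\ge\ell(m)$. Put $\Lambda_j=\sum_{i\ge j}\ell(i)$.

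*Case 1: $\Lambda_{k+1}\le\ell(k)$.* Take $D_j=\{j\}$ for $j\le k$ and $D_{k+1}=\{k+1,\dots,m\}$. The set $S\setminus D_{k+1}$ has $k$ tasks, so it is covered. For $j\le k$, take $H=\{1,\dots,j-1\}$ and $R=\{j+1,\dots,m\}$. Then $\ell(R)\le k\,\ell(j)$, and Lemma 3 applies.

*Case 2: $\Lambda_{k+1}>\ell(k)$.* Let $D_j$ consist of the indices congruent to $j$ modulo $k+1$. Each index in $D_j$ has at least the load of each of the next $k$ indices, so $\ell(D_j)\ge\Lambda_j/(k+1)$.

For $j\le k$, take $H=\{1,\dots,j-1\}$ and $R=S\setminus(H\cup D_j)$. Then $\ell(R)\le\Lambda_j\le(k+1)\ell(D_j)$.

For $j=k+1$, take $H=\{1,\dots,k-1\}$ and $R=S\setminus(H\cup D_{k+1})$. Then
$$\ell(R)\le\Lambda_k<2\Lambda_{k+1}\le(2k+2)\,\ell(D_{k+1}).$$
Lemma 3 applies in both situations. ∎

### B. Algorithm for CC-GAP

Each robot runs Algorithm 1 in advance. In its turn, it solves the listed problems with its current payoffs and keeps the best answer. Theorem 1 and Fact 1 give the following.

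*Corollary 1:* For fixed $k\ge2$ and an $\alpha$-approximate solver, the sequential algorithm achieves ratio $1+\alpha(1+1/k)$ with $O(n^{2k/3})$ non-adaptive calls per robot.

## V. Lower Bound Results

We now construct instances on which these numbers of calls are needed.

### A. Hard instances

*Definition 2:* A *$(g,h,N)$-system* consists of $g$ groups with $h$ planar points in total, together with $N$ *transversals*. A transversal takes one point from each group. The sums of the transversals are distinct points of the parabola $y=x^2$.

*Lemma 4:*

(a) For fixed $g\geq1$ and all large $h$, there is a system with $g$ groups, at most $h$ points and $N=\Omega(h^{2g/3}/\log^{g/3}h)$.

(b) For all integers $m\ge1$ and $b\ge2$, there is a $(3m,3mb,b^m)$-system.

*Proof:* (a) Split the primes in $(q,2q]$ into $g$ disjoint classes, each of size $\Theta(q/\log q)$. Group $i$ consists of the points

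$$\left(\frac ud,\ \frac{u^2}{d^2}+\frac cd\right),$$

where $d$ is in class $i$ and $u,c$ are integers with $1\le u<d$ and $|c|\le2gd$. There are $O(q^3/\log q)$ points.

Choose any $d_i$ and $u_i$ for each group, and put $x_i=u_i/d_i$. For $i<j$, the primes $d_i$ and $d_j$ are distinct. Hence there are integers $c_{ij},c_{ji}$ with $0\le c_{ij}<d_i$ and

$$2x_ix_j=\frac{c_{ij}}{d_i}+\frac{c_{ji}}{d_j}.$$

Since $0<2x_ix_j<2$, we have $|c_{ji}|\le2d_j$. Thus $c_i=\sum_{j\ne i}c_{ij}$ satisfies $|c_i|\le2gd_i$. The points given by $(d_i,u_i,c_i)$ sum to $(X,X^2)$, where $X=\sum_ix_i$.

The reduced denominator of $X$ is $\prod_i d_i$, which determines every $d_i$. Its numerator modulo $d_i$ then determines $u_i$. So we obtain $\Omega(q^{2g}/\log^gq)$ distinct sums. Take $q$ to be a small constant times $(h\log h)^{1/3}$.

(b) Use the groups $\{(ub^i,0):0\le u<b\}$ for $0\le i<m$, and $\{(0,ub^i):0\le u<b\}$ for $0\le i<2m$. Expansion in base $b$ represents $(X,X^2)$ for every integer $0\le X<b^m$. ∎

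To turn points into tasks, fix $k\ge2$, any $\rho\in(0,1)$, and the total number $n$ of tasks. A point $(x,y)$ becomes the task

$$\mu=\frac{1-\rho}k-\eta x,\qquad v=\frac{\rho^2}k+2\rho\eta x+\eta^2y. \tag{5}$$

We take $\eta>0$ small enough that all these numbers are positive and the following two properties hold.

**(P1)** A set of $k$ tasks whose points sum to $(X,Y)$ is feasible if and only if $Y\le X^2$. Indeed, $1-\mu(S)=\rho+\eta X>0$ and $v(S)=(\rho+\eta X)^2+\eta^2(Y-X^2)$.

**(P2)** Any two means, and any two variances, are within a factor $1+1/n$ of each other. Hence any $c-1$ tasks have total mean and total variance at most those of any $c$ tasks.

Taking $\rho$ small makes every standard deviation an arbitrarily small fraction of the corresponding mean.

**Instance A.** Take a $(k,h,N)$-system and $n\ge2h+2k$. Let $\Delta$ be the least gap between the first coordinates of its $N$ sums. The tasks are:

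- an *original* for each point $(x,y)$ of the system;
- a *twin* at $(x,y+\Delta^2/k)$ for each such point;
- $F=n-2h-k$ *heavy fillers* at the point $(0,1)$;
- $k$ *light fillers*, whose mean and variance are the least mean and the least variance of the other tasks.

The light fillers preserve (P2). For each transversal, its originals form a *candidate* and its twins form a *decoy*. By (P1), candidates are feasible, while decoys and sets of $k$ heavy fillers are infeasible. By (P2), every set of more than $k$ tasks is then infeasible.

*Lemma 5:* In Instance A, a risk-averse constraint that admits three candidates admits a decoy.

*Proof:* On sets of $k$ originals or twins, the constraint is a linear inequality in $(X,Y)$. Suppose that it holds at $(X_i,X_i^2)$ for $X_1<X_2<X_3$. The chord between the outer two points passes $(X_2-X_1)(X_3-X_2)\ge\Delta^2$ above the middle one. The triangle on the three points therefore contains $(X_2,X_2^2+\Delta^2)$, which is the sum of a decoy. ∎

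**Instance B.** Take a $(g,h,N)$-system with $2g\le k$, and $n\ge2h+k$. For each point $(x,y)$, create a *left* task and a *right* task at $(x/2,y/2)$. Place all remaining tasks at the origin, and fix a set $O$ of $k-2g$ of them.

For transversals $U$ and $U'$, let $S(U,U')$ consist of the left tasks of $U$, the right tasks of $U'$, and $O$. The *candidates* are the $N$ sets $S(U,U)$. They are feasible by (P1).

*Lemma 6:* In Instance B, a safe constraint with arbitrary weights admits at most one candidate.

*Proof:* For $U\ne U'$, the points of $S(U,U')$ sum to the midpoint of two distinct points of the parabola. This set is infeasible by (P1), and so is $S(U',U)$. For any weights,

$$w(S(U,U'))+w(S(U',U))=w(S(U,U))+w(S(U',U')).$$

A constraint that admits both candidates therefore admits an infeasible set. ∎

### B. Scalability of lists

**Theorem 2:** Let $0<\epsilon<1$ and $k=\lceil1/\epsilon\rceil$.

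(a) For fixed $\epsilon$, with $g=\lfloor k/2\rfloor$,
$$\Omega\!\left(\frac{n^{2k/3}}{\log^{k/3}n}\right)\le L_{\rm RA}(n,\epsilon)\le O(n^{2k/3}),\qquad L(n,\epsilon)=\Omega\!\left(\frac{n^{2g/3}}{\log^{g/3}n}\right).$$

(b) Uniformly for $6\le k\le n/3$,
$$(\lfloor n/k\rfloor-1)^{\lfloor k/6\rfloor}\le L(n,\epsilon)\le L_{\rm RA}(n,\epsilon)\le(n/k)^{O(k)}.$$
Hence both sizes are $(n/k)^{\Theta(k)}$ in this range, and a list with loss 1 needs $2^{\Omega(n)}$ members in the worst case.

*Proof:* Theorem 1 gives the upper bounds, since $1/k\le\epsilon$.

For the lower bounds, suppose that no member of a list admits some candidate $S^*$. Give payoff 1 to the tasks of $S^*$ and 0 to all others. The optimum is $k$, and the list achieves at most $k-1$. Since $k-1<1/\epsilon$, the loss exceeds $1+\epsilon$. So every candidate must be admitted by some member.

By Lemma 5, Instance A needs $N/2$ risk-averse constraints. By Lemma 6, Instance B needs $N$ constraints of any kind. Part (a) follows from Lemma 4(a), with $k$ groups for Instance A and $g$ groups for Instance B.

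For (b), use Lemma 4(b) in Instance B with $m=\lfloor k/6\rfloor$ and $b=\lfloor n/k\rfloor-1$. This is allowed because $6mb+k\le n$. Taking $k=\lfloor n/3\rfloor$ gives the bound for loss 1. ∎

*Corollary 2:* Fix $\epsilon\in(0,1)$. Suppose that every robot in the sequential algorithm solves the problems in its list exactly and keeps the best answer. Team ratio $2+\epsilon$ is attainable with $O(n^{\frac23\lceil1/\epsilon\rceil})$ risk-averse constraints per robot. Conversely, this ratio forces the lower bounds of Theorem 2(a), already for two robots.

*Proof:* The first claim is Corollary 1. For the second, add to Instance A or B a task $t_0$ with $(\mu,v)=(1-\frac1{2k})(1-\rho,\rho^2)$. It is feasible alone. For small $\eta$, it is infeasible together with any other task. Give both robots these consumption data.

If the list of $r_1$ does not admit $\{t_0\}$, let the only positive payoff be that of $r_1$ for $t_0$. The algorithm then earns nothing.

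Otherwise, suppose that the list misses a candidate $S^*$. Give $r_1$ payoff 1 on each task of $S^*$. Give both robots payoff $k-1+\xi$ on $t_0$, where $\xi>0$, and let all other payoffs be 0. Robot $r_1$ chooses $\{t_0\}$, and the team ends with $k-1+\xi$. The optimum is $2k-1+\xi$. As $\xi\to0$, the ratio tends to $2+1/(k-1)>2+\epsilon$.

So the list of $r_1$ admits every candidate, and Lemmas 5 and 6 apply as before. ∎

### C. Scalability of adaptive searches

*Definition 3:* An *RA-KNAP search* knows $\mu$ and $v$ but not the payoffs. In each call it submits a risk-averse constraint, which need not be safe. An $\alpha$-approximate solver returns an admitted set and its payoff, which is at least $1/\alpha$ times the best admitted payoff. The search outputs a feasible subset of one of the answers. It may be adaptive and randomized, and its running time is unrestricted.

The CC-KNAP algorithm of [1] is such a search, and [1, Lemma 2] states that its ratio is $\alpha$.

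**Theorem 3:** Fix $\alpha>1$. Consider a search that achieves ratio $r$ with probability at least $1/2$, for every instance and every $\alpha$-approximate solver.

(a) If $r=\alpha$, it makes $2^{\Omega(n)}$ calls in the worst case. The constant depends on $\alpha$.

(b) Fix an integer $k>\alpha/(\alpha-1)$ and put $\beta=\alpha-k/(k-1)>0$. If $r<\alpha+\beta/(k-1)$, the search makes $\Omega(n^{2k/3}/\log^{k/3}n)$ calls in the worst case. This holds even on instances in which no feasible set has more than $k$ tasks.

*Proof:* Let $k>\alpha/(\alpha-1)$ and define $\beta$ as in (b). Use Instance A with $F\ge\frac{\alpha+2}{\alpha-1}h$. Choose a candidate $S^*$ uniformly at random. Its tasks have payoff $1+\beta$, and all other tasks have payoff 1.

For a submitted constraint $Q$, let $c$ be the largest size of an admitted set and $\mathrm{opt}(Q)$ the best admitted payoff. The solver answers as follows.

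1. If $c\le k-1$, it returns $c$ light fillers. They are admitted, and $\mathrm{opt}(Q)\le(1+\beta)c\le\alpha c$.

2. If $c\ge k+1$, it returns $\min(c-1,F)$ heavy fillers, which are admitted by (P2). When $c-1\le F$,
$$\mathrm{opt}(Q)\le c+\beta k\le\left(\tfrac k{k-1}+\beta\right)(c-1)=\alpha(c-1).$$
Otherwise $\mathrm{opt}(Q)\le F+3h+\beta h\le F+(\alpha+2)h\le\alpha F$.

3. If $c=k$ and $Q$ admits a decoy, it returns the first such decoy in a fixed order. Here $\mathrm{opt}(Q)\le(1+\beta)k\le\alpha k$.

4. If $c=k$ and $Q$ admits no decoy, it returns $S^*$ if $S^*$ is admitted, which is optimal. Otherwise it returns $k-1$ light fillers, and $\mathrm{opt}(Q)\le k+(k-1)\beta=\alpha(k-1)$.

Thus the solver is $\alpha$-approximate. Call every answer other than $S^*$ a *default* answer. The default answer to $Q$ and its payoff do not depend on $S^*$. Every feasible subset of a default answer has payoff at most $k-1$. So a search that never receives $S^*$ has ratio at least

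$$\frac{k(1+\beta)}{k-1}=\alpha+\frac\beta{k-1}.$$

Fix the random bits of a search that makes at most $t$ calls, and run it with default answers only. By Lemma 5, each of its constraints that falls under rule 4 admits at most two candidates. Unless $S^*$ is one of these at most $2t$ candidates, the real run is identical. Hence the search receives $S^*$ with probability at most $2t/N$, and $t\ge N/4$.

Lemma 4(a) with $h=\Theta(n)$ proves (b). Lemma 4(b) with $b=2$ and $k=3m=\Theta(n)$ proves (a). ∎

By Theorem 1, part (b) is tight up to its logarithmic factor for $r=\alpha$ on instances whose feasible sets have at most $k$ tasks. For small $\epsilon$, taking $k=\lfloor(\alpha-1)/(2\alpha\epsilon)\rfloor$ gives $\beta/(k-1)>\alpha\epsilon$. Thus, for fixed $\alpha>1$, ratio $\alpha(1+\epsilon)$ takes $n^{\Theta(1/\epsilon)}$ calls on general instances.

*Remark:* The algorithm of [1] is also exponential with an exact solver if ties are broken unfavourably. It stops only when every feasible set is admitted by a constraint whose answer was feasible (see the proof of [1, Lemma 2]). In Instance A with unit payoffs, a constraint admitting three candidates has an infeasible optimal answer, either a decoy or a set of more than $k$ tasks. So at least $N/2$ calls are made.

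The restriction on the output in Definition 3 can be removed when the solver also enforces a condition, such as a routing limit, that the outer algorithm does not see. We model this by a private family $\mathcal D$ of task sets that is closed under taking subsets. Given a risk-averse constraint, the solver returns a best admitted member of $\mathcal D$. The algorithm knows the payoffs and may output any feasible member of $\mathcal D$.

**Theorem 4:** In this model, fix $\epsilon\in(0,1)$ and let $k=\lceil1/\epsilon\rceil$. Ratio $1+\epsilon$ is attainable with $O(n^{2k/3})$ non-adaptive calls. Any adaptive randomized algorithm that attains it with probability at least $1/2$ makes $\Omega(n^{2k/3}/\log^{k/3}n)$ calls in the worst case.

*Proof:* The proof of Theorem 1 only passes from a feasible set to its subsets, so it remains valid inside $\mathcal D$.

For the lower bound, take Instance A with unit payoffs. Let $\mathcal D$ consist of all sets with fewer than $k$ tasks, all decoys, and one uniformly random candidate $S^*$. Only the output $S^*$ has ratio at most $1+\epsilon$.

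The solver returns the first admitted decoy if there is one. Otherwise it returns $S^*$ if $S^*$ is admitted. Failing that, it returns $\min(c,k-1)$ light fillers, where $c$ is the largest size of an admitted set. These answers are optimal.

As in Theorem 3, $t$ calls reveal $S^*$ for at most $2t$ of its $N$ values. The final output accounts for one more value. Hence $(2t+1)/N\ge1/2$, and Lemma 4(a) completes the proof. ∎

## VI. Conclusion

We determined, up to a polylogarithmic factor, the size of the smallest payoff-independent list of safe risk-averse constraints with loss $1+\epsilon$. For fixed $\epsilon$ it is $n^{\frac23\lceil1/\epsilon\rceil}$, and the same size governs team ratio $2+\epsilon$ in the sequential algorithm with an exact solver. We also showed that no RA-KNAP search preserves the ratio of every $\alpha$-approximate solver, for $\alpha>1$, with subexponentially many calls.

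Three gaps remain. We have not removed the logarithmic factor. For arbitrary weights, we place the exponent only between $\frac23\lfloor k/2\rfloor$ and $\frac23k$. Finally, the solver in Theorem 3 is adversarial, so a particular approximation algorithm may allow a shorter search.
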